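# Q-Learning for Optimal Stopping with Waiting Costs in Place of Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear approximations to the $Q$-function of an optimal stopping problem on a finite irreducible Markov chain. With a discount factor $\alpha<1$, $Q$-learning is known to come within a factor $(1-\alpha^2)^{-1/2}$ of the best approximation. This guarantee is void at $\alpha=1$. We allow any $\alpha\in(0,1]$, assume that terminal rewards lie in $[0,B]$ and that each step of waiting costs at least $c>0$, and set $H=1+(1-\alpha+c/B)^{-1}$. We show that dividing each temporal difference by a shifted and truncated estimate of the cost-to-go gives the factor $\sqrt{10H}$, for every chain and every basis. The averaged iterates meet this bound asymptotically, and a post-processed sequence converges with probability 1 to a limit that meets it. For $H\ge 11$, no method that sees only the features and rewards of independent transitions can guarantee a factor below $\sqrt{H/6}$. The original algorithm also converges at $\alpha=1$, but its worst-case factor is infinite, and is of order $H$ if its output is truncated.

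## 1 INTRODUCTION

In an optimal stopping problem, one observes a Markov chain and chooses when to collect a terminal reward. An optimal rule compares that reward with the value of waiting, known as the $Q$-function. When there are too many states to tabulate this function, it is usually fitted from simulated transitions by a linear combination of basis functions.

A fitting method should converge, and its error should be at most a known multiple of the smallest error that the basis permits. We call this multiple the *approximation factor*. It is most useful when it does not depend on the number of states, the mixing time, or the basis.

Tsitsiklis and Van Roy (1996) proved convergence of a variant of $Q$-learning for discounted stopping problems, with factor $(1-\alpha)^{-1}$. They later sharpened the factor to $(1-\alpha^2)^{-1/2}$ (Tsitsiklis and Van Roy, 1999). Other algorithms for the same fixed point were developed by Yu and Bertsekas (2007) and Chen et al. (2019). Van Roy (2010) studied the resulting policies, and Bhandari, Russo, and Singal (2018) gave finite-time bounds. All of these results use discounting. Bertsekas and Yu (2009) extended the contraction argument to nonlinear equations that need not be discounted, but the modulus then depends on the chain and the basis. For linear equations, instance-dependent factors and lower bounds were obtained by Yu and Bertsekas (2010), Mou, Pananjady, and Wainwright (2020), and Amortila, Jiang, and Szepesvári (2023).

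In search and sequential sampling, however, the reason to stop is typically a cost per observation, and there is no discount. Introducing one changes the $Q$-function, so it creates an error even when the basis is perfect. We are not aware of an earlier approximation factor for such problems that is uniform over chains and bases.

In this paper, we show that a waiting cost can replace the discount. With terminal rewards in $[0,B]$ and a cost of at least $c$ per step, a rescaled form of $Q$-learning has factor at most $\sqrt{10H}$, where $H=1+(1-\alpha+c/B)^{-1}$. This is finite at $\alpha=1$, and it improves on $(1-\alpha^2)^{-1/2}$ by an arbitrarily large ratio when $1-\alpha$ is small relative to $c/B$ and to 1. The order $\sqrt H$ is optimal among methods that see only the features and rewards of independent transitions. We also show that the original algorithm does not attain this order at $\alpha=1$.

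The main observation is that a waiting cost makes the Bellman operator contract a relative entropy, even when it does not contract the Euclidean norm. Related divergences have been used in discounted problems. Ayoub et al. (2024) use a Hellinger contraction to analyze fitted $Q$-iteration under realizability and completeness. Van der Laan and Kallus (2026) use a relative entropy contraction to estimate occupancy ratios. Here the contraction comes from the cost, and the final bound is in the usual weighted Euclidean norm.

## 2 OPTIMAL STOPPING WITH WAITING COSTS

Let $P=(p_{xy})$ be an irreducible transition matrix on $S=\{1,\dots,n\}$, with invariant distribution $\pi$. Continuing at state $x$ earns $g(x)$, and stopping earns $G(x)$. For $\alpha\in(0,1]$, the value function is

$$J^*(x)=\sup_\tau E\Big[\sum_{t=0}^{\tau-1}\alpha^t g(x_t)+\alpha^\tau G(x_\tau)\,\Big|\,x_0=x\Big],$$

where $\tau$ ranges over stopping times and no terminal reward is paid if $\tau=\infty$.

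**Assumption 1** *There are constants $B>0$ and $c\ge0$, with $c>0$ if $\alpha=1$, such that $0\le G(x)\le B$ and $g(x)\le -c$ for all $x\in S$.*

Under this assumption, we define the *effective horizon*

$$H=1+\frac{1}{1-\alpha+c/B}.$$

When $\alpha=1$, the quantity $H-1=B/c$ bounds the expected duration of an optimal policy.

Clearly $0\le J^*\le B$. By the standard theory of discounted and stochastic shortest path problems (Bertsekas, 1995), the function $Q^*=g+\alpha PJ^*$ satisfies $J^*=\max\{G,Q^*\}$ and is the unique fixed point of

$$FQ=g+\alpha P\max\{G,Q\}.$$

Maxima of vectors are taken componentwise.

## 3 APPROXIMATING THE $Q$-FUNCTION

### 3.1 LINEAR FUNCTION APPROXIMATORS

Let $\Phi$ be an $n\times K$ matrix with rows $\phi'(x)$. We approximate $Q^*$ by $\Phi r$, where $r\in\Re^K$. Let $D=\mathrm{diag}(\pi)$, $\langle U,V\rangle=U'DV$, and $\|U\|_D^2=\langle U,U\rangle$. Let $\Pi$ be the orthogonal projection onto the range of $\Phi$ in this inner product. The best weights $\hat r$ and the best error $\epsilon$ are given by

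$$\Phi\hat r=\Pi Q^*,\qquad \epsilon=\|\Pi Q^*-Q^*\|_D .$$

We write $|\cdot|$ for the Euclidean norm on $\Re^K$, and $E_0$ for expectation over a pair $(x,y)$ with distribution $\pi(x)p_{xy}$. Inside $E_0$, a function with no argument is evaluated at $x$.

### 3.2 THE APPROXIMATION ALGORITHMS

The data are transitions $z_t=(x_t,y_t)$. They may come from a single trajectory, with $y_t=x_{t+1}$, or be drawn independently from $\pi(x)p_{xy}$. Starting from a fixed $r_0$, both algorithms take the form

$$r_{t+1}=r_t+\gamma_t f(r_t,z_t).\tag{1}$$

The *original algorithm* of Tsitsiklis and Van Roy (1996) uses

$$f(r,(x,y))=\phi(x)\big(g(x)+\alpha\max\{G(y),\phi'(y)r\}-\phi'(x)r\big).\tag{2}$$

To define the *rescaled algorithm*, let $[a]=\min\{\max\{a,0\},B\}$ and put

$$v_r(x)=\frac{\phi'(x)r-g(x)}{\alpha},\qquad J_r(x)=\max\{G(x),\,g(x)+\alpha[v_r(x)]\}.$$

These are estimates of $PJ^*$ and $J^*$. For a parameter $\theta\in[0,1/B)$, the algorithm uses

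$$f(r,(x,y))=\phi(x)\,\frac{g(x)+\alpha J_r(y)-\phi'(x)r}{1-\theta[v_r(x)]}.\tag{3}$$

For $\theta>0$, the denominator is proportional to the estimated shortfall from the reward level $1/\theta$. The update thus responds to a relative error, as in Poisson regression with the identity link. Each step takes $O(K)$ operations. We associate with $\theta$ the constants

$$m=1-\theta B,\qquad \kappa=\frac{\alpha^2}{1+\theta c}.$$

We consider two outputs of the rescaled algorithm. The first is the *average*

$$\bar r_T=\frac{\sum_{t<T}\gamma_t r_t}{\sum_{t<T}\gamma_t}.$$

The second is designed to converge to a point. Let $s_T(r)=\frac1T\sum_{t<T}f(r,z_t)$ and $\Sigma_T=\frac1T\sum_{t<T}\phi(x_t)\phi'(x_t)$. The *center* $w_T$ is the minimizer of

$$L_T(w)=\max_{t<T}\Big\{2(r_t-w)'s_T(r_t)+(1-\kappa)(r_t-w)'\Sigma_T(r_t-w)\Big\},$$

with $w_T=0$ while $\Sigma_T$ is singular. This is an empirical version of the merit function of Nesterov and Scrimali (2011), restricted to the visited points. Minimizing it is a convex quadratic program with $K+1$ variables and $T$ linear constraints.

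### 3.3 CONVERGENCE THEOREMS

Both theorems use the following conditions.

(C1) The matrix $P$ is irreducible.

(C2) The columns of $\Phi$ are linearly independent.

(C3) The step sizes are deterministic, positive, and nonincreasing, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.

Our main result concerns the rescaled algorithm.

**Theorem 1** *Suppose that (C1)–(C3) and Assumption 1 hold. Choose $\theta\in[0,1/B)$ with $\kappa<1$, and let $A=\big(m^3(1-\kappa)\big)^{-1/2}$. Then the rescaled algorithm has the following properties.*

*(a) With probability 1, the iterates are bounded and $\limsup_T\|\Phi\bar r_T-Q^*\|_D\le A\epsilon$.*

*(b) With probability 1, the centers converge to a possibly random limit $w_\infty$, and*

$$\|\Phi w_\infty-Q^*\|_D\le A\,\|\Pi Q^*-Q^*\|_D .$$

*(c) The choice $\theta=1/(4B)$ gives $A\le\sqrt{10H}$. If $\alpha<1$, the choice $\theta=0$ gives $A=(1-\alpha^2)^{-1/2}$.*

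*(d) Suppose that the transitions are independent, that $|\phi(x)|\le1$ for all $x$, and that (C3) is replaced by a constant step size $0<\gamma\le m^2(1-\kappa)/4$. Then, for all $T\ge1$,*

$$E\|\Phi\bar r_T-Q^*\|_D^2\le 2A^2\Big(\epsilon^2+2\gamma B^2+\frac{|r_0-\hat r|^2}{\gamma T}\Big).$$

These bounds concern the linear approximation itself, without truncation. No pointwise bound on $\Pi Q^*$ is assumed.

The second theorem describes what the original algorithm achieves when the discount may be absent. For $\alpha<1$, part (a) is due to Tsitsiklis and Van Roy (1996).

**Theorem 2** *Suppose that (C1)–(C3) hold, and that $\alpha<1$ or $\pi'g<0$. Then:*

*(a) The equation $\Pi F(\Phi r)=\Phi r$ has a unique solution $r^*$, and the original algorithm converges to it with probability 1.*

*(b) If Assumption 1 holds with $c>0$, the truncated limit $\hat Q=g+\alpha[v_{r^*}]$ satisfies*

$$\|\hat Q-Q^*\|_D\le4(1+B/c)\,\epsilon .$$

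Section 4 shows that, at $\alpha=1$, neither the truncation nor the linear dependence on $B/c$ can be removed from part (b).

### 3.4 PROOF OF THEOREM 1

Let $s(r)=E_0[f(r,(x,y))]$ denote the mean step. We first introduce a divergence and use it to bound the drift of the iterates. We then account for the sampling noise.

Let $\omega(u)=1/(1-\theta[u])$, so that $1\le\omega\le1/m$. For $a\in[0,B]$ and $v\in\Re$, define

$$d(a,v)=\int_a^v(u-a)\,\omega(u)\,du .$$

For $\theta>0$ and $v\in[0,B]$, this is $\theta^{-2}$ times the generalized relative entropy between $1-\theta a$ and $1-\theta v$. We also define

$$M_x(v)=\max\{G(x),\,g(x)+\alpha[v]\},$$

which maps $\Re$ into $[0,B]$.

**Lemma 1** *The function $d$ is jointly convex on $[0,B]^2$. Moreover, for $a\in[0,B]$, $v,b\in\Re$, and $x\in S$,*

$$d(a,v)\ge\tfrac12(v-a)^2,\tag{4}$$

$$\omega(v)(v-a)(b-v)\le d(a,b)-d(a,v)-\tfrac m2(b-v)^2,\tag{5}$$

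$$d\big(M_x(a),M_x(v)\big)\le\kappa\,d(a,v).\tag{6}$$

*Proof.* On $(0,B)^2$, the Hessian of $d$ is

$$\begin{pmatrix}\omega(a)&-\omega(v)\\-\omega(v)&\omega(v)^2/\omega(a)\end{pmatrix},$$

which is positive semidefinite. Convexity on the closed square follows by continuity. Inequality (4) holds because $\omega\ge1$.

The function $\partial_vd(a,v)=(v-a)\omega(v)$ is Lipschitz in $v$. Its derivative is $\omega(v)^2/\omega(a)\ge m$ on $(0,B)$ and $\omega(v)\ge m$ outside $[0,B]$. Hence $d(a,\cdot)$ is $m$-strongly convex on $\Re$, which is (5).

The map $M_x$ is nondecreasing and $\alpha$-Lipschitz, so a change of variables gives

$$d\big(M_x(a),M_x(v)\big)=\int_a^v\big(M_x(u)-M_x(a)\big)\,\omega(M_x(u))\,\frac{dM_x}{du}(u)\,du .$$

The first factor has the sign of $u-a$ and magnitude at most $\alpha|u-a|$. Wherever the derivative of $M_x$ exists and is nonzero, it equals $\alpha$, and we have $u\in[0,B]$ and

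$$0\le M_x(u)=g(x)+\alpha u\le u-c .$$

At such points,

$$1-\theta M_x(u)\ge1-\theta u+\theta c\ge(1+\theta c)(1-\theta u).$$

Thus $\omega(M_x(u))\le\omega(u)/(1+\theta c)$, and (6) follows. ∎

The next inequality is the source of all the bounds in Theorem 1.

**Lemma 2** *For the rescaled algorithm and every $r\in\Re^K$,*

$$2(r-\hat r)'s(r)\le-(1-\kappa)\|\Phi r-Q^*\|_D^2+\epsilon^2/m^3.\tag{7}$$

*Proof.* Let $v=v_r$, $v^*=PJ^*$, $b=PJ_r$, and $e=(Q^*-\Pi Q^*)/\alpha$. The functions $v^*$, $J^*$, and $J_r$ take values in $[0,B]$. Also, $J^*(x)=M_x(v^*(x))$ and $J_r(x)=M_x(v(x))$. Jensen's inequality, the identity $\pi'P=\pi'$, and (6) give

$$E_0[d(v^*,b)]\le E_0[d(J^*,J_r)]\le\kappa\,E_0[d(v^*,v)].$$

We have $\Phi(r-\hat r)=\alpha(v-v^*+e)$ and $s(r)=\alpha E_0[\phi\,\omega(v)(b-v)]$. By (5),

$$
\begin{aligned}
\alpha^{-2}(r-\hat r)'s(r)&=E_0\big[\omega(v)(v-v^*)(b-v)+\omega(v)\,e\,(b-v)\big]\\
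&\le E_0\Big[d(v^*,b)-d(v^*,v)-\frac m2(b-v)^2+\frac{|e|\,|b-v|}{m}\Big]\\
&\le-(1-\kappa)E_0[d(v^*,v)]+\frac{\|e\|_D^2}{2m^3}.
\end{aligned}
$$

The last step uses the preceding display and maximizes a quadratic in $|b-v|$. Now apply (4), together with $\alpha(v-v^*)=\Phi r-Q^*$ and $\alpha\|e\|_D=\epsilon$. ∎

We treat the noise by the standard Poisson equation method (Benveniste, Métivier, and Priouret, 1990). The following form serves both algorithms.

**Lemma 3** *Suppose that (C1) and (C3) hold and that each $f(\cdot,z)$ is Lipschitz. Suppose also that, for some $w_0$, we have $(r-w_0)'s(r)\le0$ for all $r$ outside a bounded set. Then, with probability 1, the iterates (1) are bounded and, for every $w\in\Re^K$,*

$$|r_T-w|^2-2\sum_{t<T}\gamma_t(r_t-w)'s(r_t)\tag{8}$$

*has a finite limit as $T\to\infty$.*

*Proof.* Under either sampling scheme, $z_t$ is an irreducible Markov chain on the finite set $\{(x,y):p_{xy}>0\}$, with invariant distribution $\pi(x)p_{xy}$. Let $\mathcal P$ be its transition matrix. The equation $\nu-\mathcal P\nu=f-s$ has a solution $\nu(r,\cdot)$ that depends linearly on $f(r,\cdot)$. In particular, $\nu$ is Lipschitz in $r$.

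Define

$$q_t=r_t+\gamma_t\nu(r_t,z_t),\qquad \xi_t=\nu(r_t,z_{t+1})-(\mathcal P\nu)(r_t,z_t),\qquad \beta_t=\gamma_t^2+\gamma_t-\gamma_{t+1}.$$

Then $\sum_t\beta_t<\infty$, and $\xi_t$ has zero mean given $\mathcal F_t=\sigma(z_0,\dots,z_t)$. Substitution gives

$$q_{t+1}-q_t=\gamma_ts(r_t)+\gamma_t\xi_t+\big(\gamma_{t+1}\nu(r_{t+1},z_{t+1})-\gamma_t\nu(r_t,z_{t+1})\big).$$

The last term is $O(\beta_t(1+|r_t|))$. Here and below, the implied constants are deterministic.

Fix $w$ and let $U_t=|q_t-w|^2$. Since $\gamma_t\to0$, the quantities $1+U_t$ and $1+|r_t|^2$ are within constant factors of each other after some deterministic time. From that time on, $U_{t+1}-U_t=O(\gamma_t(1+U_t))$ and

$$U_{t+1}-U_t=2\gamma_t(r_t-w)'s(r_t)+2\gamma_t(q_t-w)'\xi_t+O(\beta_t(1+U_t)).\tag{9}$$

First take $w=w_0$. Choose $\ell$ so large that $U_t>\ell$ implies $(r_t-w_0)'s(r_t)\le0$. The function $\psi(U)=1+((U-\ell)^+)^2$ satisfies

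$$\psi(U+\delta)\le\psi(U)+2(U-\ell)^+\delta+\delta^2 .$$

Hence (9) gives $E[\psi(U_{t+1})\mid\mathcal F_t]\le(1+C\beta_t)\psi(U_t)$ for a constant $C$. Dividing $\psi(U_t)$ by $\prod_{i<t}(1+C\beta_i)$ produces a nonnegative supermartingale. These products are bounded, so $U_t$ and $r_t$ are bounded with probability 1.

Now take any fixed $w$. With probability 1, the remainders in (9) are summable. The martingale terms have summable conditional variances, so their sum converges too. Since $U_t-|r_t-w|^2\to0$, expression (8) converges. Finally, (8) equals $|w|^2$ plus an affine function of $w$. Convergence at $K+1$ affinely independent points therefore gives convergence for all $w$ simultaneously. ∎

We can now prove the four parts of the theorem.

*Part (a).* The step (3) equals $\alpha\phi(x)\omega(v_r(x))(J_r(y)-v_r(x))$. It is Lipschitz in $r$, because $\omega$ and $J_r$ are bounded and Lipschitz, and $u\mapsto u\omega(u)$ is Lipschitz. By (7) and (C2), Lemma 3 applies with $w_0=\hat r$. Thus, with probability 1, the iterates are bounded and

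$$\frac{\sum_{t<T}\gamma_t(r_t-w)'s(r_t)}{\sum_{t<T}\gamma_t}\longrightarrow0\qquad\text{for every }w.\tag{10}$$

Average (7) over the iterates with weights $\gamma_t$. Then (10), with $w=\hat r$, and convexity of $\|\cdot\|_D^2$ give part (a).

*Part (b).* We work on the probability-one event where the iterates are bounded, (10) holds, and the empirical frequencies of the transitions converge to $\pi(x)p_{xy}$. On this event, $\Sigma_T\to\Phi'D\Phi$, and $s_T\to s$ uniformly on bounded sets. Hence $L_T$ converges pointwise to the finite function

$$L(w)=\sup_{t\ge0}\Big\{2(r_t-w)'s(r_t)+(1-\kappa)\|\Phi(r_t-w)\|_D^2\Big\}.$$

The functions are convex, so the convergence is uniform on compact sets.

The function $L(w)-(1-\kappa)\|\Phi w\|_D^2$ is a supremum of affine functions. Therefore $L$ has a unique minimizer $w_\infty$, and

$$L(w)\ge L(w_\infty)+(1-\kappa)\|\Phi(w-w_\infty)\|_D^2\qquad\text{for all }w.\tag{11}$$

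On any fixed sphere around $w_\infty$, the function $L_T$ eventually exceeds $L_T(w_\infty)$. By convexity, $w_T$ then lies inside that sphere. This proves that $w_T\to w_\infty$.

By (10), $L(w_\infty)\ge0$. By (7) and the identity $\|\Phi r-Q^*\|_D^2=\|\Phi(r-\hat r)\|_D^2+\epsilon^2$,

$$L(\hat r)\le\epsilon^2/m^3-(1-\kappa)\epsilon^2 .$$

Setting $w=\hat r$ in (11) now gives

$$\|\Phi w_\infty-Q^*\|_D^2=\|\Phi(w_\infty-\hat r)\|_D^2+\epsilon^2\le A^2\epsilon^2 .$$

*Part (c).* For $\theta=1/(4B)$, we have $m=3/4$ and

$$\frac1{1-\kappa}=1+\frac{\alpha^2}{1-\alpha^2+c/(4B)}\le4H .$$

Thus $A^2\le256H/27\le10H$. The case $\theta=0$ is immediate.

*Part (d).* We use the telescoping argument of Bhandari et al. (2018). Let $\Delta_t=\Phi r_t-Q^*$. The numerator in (3) is $\alpha(J_{r_t}(y_t)-(PJ^*)(x_t))-\Delta_t(x_t)$, so

$$|f(r_t,z_t)|^2\le2m^{-2}\big(B^2+\Delta_t(x_t)^2\big).$$

Since $z_t$ is independent of $r_t$, inequality (7) and the bound on $\gamma$ give

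$$E|r_{t+1}-\hat r|^2\le E|r_t-\hat r|^2-\frac{\gamma(1-\kappa)}2E\|\Delta_t\|_D^2+\frac{\gamma\epsilon^2}{m^3}+\frac{2\gamma^2B^2}{m^2}.$$

Sum over $t<T$, and use convexity and $m\le1$. ∎

### 3.5 PROOF OF THEOREM 2

For the original algorithm, $s(r)=\Phi'D(F(\Phi r)-\Phi r)$. Its zeros are exactly the solutions of $\Pi F(\Phi r)=\Phi r$. We use the identity

$$2\langle U,U-\alpha PV\rangle=E_0\big[(U(x)-\alpha V(y))^2\big]+\|U\|_D^2-\alpha^2\|V\|_D^2,\tag{12}$$

which follows by expanding the square. It is a two-function version of the Dirichlet form identity used for temporal-difference learning by, among others, Liu and Olshevsky (2021).

*Existence.* If $\alpha<1$, then $\Pi F$ is a contraction in $\|\cdot\|_D$ and has a fixed point. Suppose that $\alpha=1$ and $\pi'g<0$. For $Q=\Phi r$ and $J=\max\{G,Q\}$, define $N\ge0$ by

$$N^2=E_0\big[(Q(x)-J(y))^2\big]+E_0\big[Q^2\mathbf 1_{\{Q<G\}}\big].$$

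By (12),

$$r's(r)\le\langle Q,g\rangle+\tfrac12\|G\|_D^2-\tfrac12N^2 .$$

Let $C$ denote constants independent of $r$. At states where $Q<G$, we have $|Q|\le CN$. Hence $Q\ge-C(1+N)$ and $0\le J-Q\le C(1+N)$ at every state. It follows that $|Q(x)-Q(y)|\le C(1+N)$ whenever $p_{xy}>0$, and by irreducibility for all $x,y$. Together with the lower bound on $Q$, this places every entry of $Q$ within $C(1+N)$ of $\|Q\|_\infty$. Therefore

$$r's(r)\le(\pi'g)\|\Phi r\|_\infty+C(1+N)-\tfrac12N^2 .$$

The sum of the last two terms is bounded above. So $r's(r)<0$ on a sufficiently large sphere, and Brouwer's theorem gives a zero $r^*$ of $s$.

*Uniqueness and convergence.* Write $\tilde Q=\Phi r^*$ and $\tilde J=\max\{G,\tilde Q\}$. For $r\ne r^*$, let $U=\Phi r-\tilde Q$ and $V=\max\{G,\Phi r\}-\tilde J$. At each state, $V$ lies between $0$ and $U$. By (12),

$$(r-r^*)'s(r)=-\langle U,U-\alpha PV\rangle\le0 .$$

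Suppose that equality holds. Then $\alpha=1$, $V=U$, and $U(x)=U(y)$ whenever $p_{xy}>0$. Thus $U$ is a nonzero constant, and the constants lie in the range of $\Phi$. It follows that $\pi'(F\tilde Q-\tilde Q)=0$, that is,

$$\pi'(\tilde J-\tilde Q)=-\pi'g>0 .$$

Some state therefore has $\tilde Q<G$. At that state, $V=(U-(G-\tilde Q))^+\ne U$, a contradiction.

Hence $(r-r^*)'s(r)<0$ for all $r\ne r^*$, and $r^*$ is the only zero. Apply Lemma 3 with $w=w_0=r^*$. The sum in (8) is monotone and bounded, so both it and $|r_T-r^*|$ converge. If the latter limit were positive, the iterates would eventually remain in a compact set on which $(r-r^*)'s(r)$ is bounded away from zero. The sum would then diverge by (C3). This proves part (a).

*Error bound.* Let

$$\Delta=\tilde Q-Q^*,\qquad W=\tilde J-J^*,\qquad \rho=\Big(E_0\big[(\Delta(x)-\alpha W(y))^2\big]\Big)^{1/2}.$$

The residual $R=\tilde Q-F\tilde Q=\Delta-\alpha PW$ is orthogonal to the range of $\Phi$, and $\|R\|_D\le\rho$ by Jensen's inequality. Thus $\langle\Delta,R\rangle=\langle\Pi Q^*-Q^*,R\rangle\le\epsilon\rho$. Since $|W|\le|\Delta|$, identity (12) gives

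$$0\le\|\Delta\|_D^2-\|W\|_D^2\le\rho(2\epsilon-\rho).$$

In particular, $\rho\le2\epsilon$.

Let $u=J^*-Q^*\ge0$. At a state where $u>0$ and $W\ne0$, we have $J^*=G<\tilde Q$, so $W>0$ and $\Delta=W+u$. Hence $2u|W|\le\Delta^2-W^2$ at every state, and

$$E_0[u|W|]\le\tfrac12\rho(2\epsilon-\rho)\le\epsilon(2\epsilon-\rho).\tag{13}$$

Put $X=\min\{|\Delta|,B\}$ and $Y=\min\{\alpha|W|,B\}$. Then $|\hat Q-Q^*|\le X$, $Y\le X$, and

$$X(x)^2-Y(y)^2\le2X(x)\,|\Delta(x)-\alpha W(y)| .$$

Also put $j=J^*+c$ and $k=\max\{Q^*+c,0\}$. Then $0\le j\le B+c$ and $j-k\le u$. Assumption 1 gives $k\le PJ^*$, or equivalently $c\le Pj-k$. Multiplying this inequality by $X^2$ and averaging, we obtain

$$
\begin{aligned}
c\|X\|_D^2&\le E_0\big[(X(x)^2-Y(y)^2)\,j(y)\big]+E_0\big[Y^2j-X^2k\big]\\
&\le2(B+c)\rho\|X\|_D+E_0[Y^2u]\\
&\le2(B+c)\rho\|X\|_D+B\epsilon(2\epsilon-\rho).
\end{aligned}
$$

The last step uses $Y^2\le B|W|$ and (13). If $\|X\|_D\le\epsilon/2$, part (b) is immediate. Otherwise $B\epsilon\le2(B+c)\|X\|_D$, so the right side is at most $4(B+c)\epsilon\|X\|_D$, and part (b) follows. ∎

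## 4 LOWER BOUNDS

We now show that the order $\sqrt H$ is optimal for independent transitions, and that the original algorithm falls short of it. In the theorem below, a *problem* is a chain, rewards, and basis satisfying (C1), (C2), and Assumption 1 with given constants $\alpha$, $B$, and $c$.

**Theorem 3**

*(a) Let $H\ge11$. Consider a method that receives independent transitions, observes only the values of $\phi$, $g$, and $G$ at their endpoints, and outputs weights $r_T$. If $\limsup_T\|\Phi r_T-Q^*\|_D\le A\epsilon$ with probability 1 on every problem, then $A\ge\sqrt{H/6}$.*

*(b) Let $\alpha=1$ and $B/c>3$. There is a problem with $\epsilon>0$ on which the original algorithm has $\hat Q=\Phi r^*$ and $\|\hat Q-Q^*\|_D\ge(H-2)\epsilon/4$.*

*(c) Let $\alpha=1$ and fix any $B,c>0$. The ratio $\|\Phi r^*-Q^*\|_D/\epsilon$ for the original algorithm is unbounded over problems with $\epsilon>0$.*

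*Proof of (a).* Following the approach of Amortila et al. (2023), we construct two indistinguishable problems, one of which has $\epsilon=0$. Let $\eta=1-\alpha+c/B\le1/10$ and $q=3\eta$.

Problem I has four states. State 1 moves to state 2 with probability $q$ and otherwise stays. The transitions $2\to3\to4\to1$ are deterministic. Let $g\equiv-c$, $G(3)=B$, and $G=0$ elsewhere. The basis functions are the indicators of $\{1\}$, $\{2,4\}$, and $\{3\}$. The invariant distribution is $(1,q,q,q)/(1+3q)$.

Problem II merges states 2 and 4 into a single state, which moves to state 1 or state 3 with equal probability. The observations have the same distribution in both problems, and $\epsilon=0$ in Problem II.

In terms of $h=B-J^*$, Bellman's equation reads $h=\min\{B-G,\ \eta B+\alpha Ph\}$. Define

$$Z=1-\alpha+\alpha q-\frac{\alpha^2q}2,\qquad h_{\rm I}=\frac{\eta B(1+\alpha q)}{1-\alpha+\alpha q},\qquad h_{\rm II}=\frac{\eta B(1+\alpha q)}{Z}.$$

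Since $\alpha\ge0.9$, we have $1.485\,\eta\le Z\le2.5\,\eta$, and hence $h_{\rm I}\le h_{\rm II}<B$. Substitution shows that the solution in Problem I is

$$h=\big(h_{\rm I},\ \eta B,\ 0,\ \min\{B,\eta B+\alpha h_{\rm I}\}\big).$$

In Problem II, it is $h_{\rm II}$ at state 1, $\eta B+\alpha h_{\rm II}/2$ at the merged state, and $0$ at state 3. In both problems, $Q^*(1)=J^*(1)$.

The method's estimate at state 1 must converge to $B-h_{\rm II}$ in Problem II, and therefore also in Problem I. In Problem I, $Q^*(2)-Q^*(4)=\alpha h_{\rm I}$, so

$$\epsilon^2=\frac{q\alpha^2h_{\rm I}^2}{2(1+3q)} .$$

Since $h_{\rm II}-h_{\rm I}=h_{\rm I}\alpha^2q/(2Z)$, the error at state 1 alone gives

$$A^2\ge\frac{(h_{\rm II}-h_{\rm I})^2}{(1+3q)\epsilon^2}=\frac{\alpha^2q}{2Z^2}\ge\frac{0.19}{\eta}=0.19\,(H-1)\ge\frac H6 .$$

*Proof of (b).* Let $N$ be the largest integer strictly below $B/c$, so that $N\ge3$ and $N\ge H-2$. Take the deterministic cycle $i\to i+1\pmod N$ on $\{0,\dots,N-1\}$. Its invariant distribution is uniform, and in this part only, $\pi$ denotes the usual constant. Let $G(0)=B$ and $G=0$ elsewhere. For a small $\delta>0$, define

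$$\tilde Q(i)=\frac{Bi}N,\qquad\Delta(i)=\delta\sin\frac{2\pi i}N,\qquad R=\Delta-P\Delta,\qquad g=-\frac BN-R .$$

Since $B/N>c$, Assumption 1 holds for small $\delta$. Let the range of $\Phi$ be the orthogonal complement of $R$.

Because $\Delta(0)=0$ and $\sum_i\Delta(i)=0$, summation by parts gives $\langle\tilde Q,R\rangle=0$. Direct calculation gives $F\tilde Q=\tilde Q-R$. Hence $\tilde Q=\Phi r^*$.

For small $\delta$, we have $\max\{G,\tilde Q-\Delta\}=\max\{G,\tilde Q\}-\Delta$. Thus $\tilde Q-\Delta$ is a fixed point of $F$ and equals $Q^*$. Since $P$ is an isometry, $\langle\Delta,R\rangle=\frac12\|R\|_D^2$, and so

$$\epsilon=\frac{|\langle Q^*,R\rangle|}{\|R\|_D}=\frac{\|R\|_D}2=\sin(\pi/N)\,\|\Delta\|_D\le\frac4N\|\tilde Q-Q^*\|_D .$$

Finally, $v_{r^*}(i)=B(i+1)/N+R(i)$ lies in $[0,B]$ for small $\delta$, because $R(N-1)<0$. Truncation therefore has no effect.

*Proof of (c).* Take two states, with $\pi=(1-\delta,\delta)$ and $P=(1-\lambda)I+\lambda\mathbf 1\pi'$, where $0<\delta\le1/4$ and $0<\lambda<1$. Let $G\equiv0$ and $g\equiv-c$, and use the single basis function $\phi=(-1,\,1/(2\delta))$. Then $Q^*\equiv-c$ and $0<\epsilon\le c$. For $r>0$,

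$$s(r)=c\big(\tfrac12-\delta\big)-r\,\langle\phi,\phi-P\phi^+\rangle .$$

As $\lambda\to0$, the inner product tends to $1-\delta$, so $r^*\to c(\frac12-\delta)/(1-\delta)\ge c/3$. The error at the second state gives $\|\Phi r^*-Q^*\|_D\ge r^*/(2\sqrt\delta)$. The ratio is thus at least $1/(8\sqrt\delta)$ for small $\lambda$, and $\delta$ can be arbitrarily small. ∎

## 5 CONCLUSION

For stopping problems on finite irreducible chains, with terminal rewards in $[0,B]$ and waiting costs of at least $c>0$, linear approximation does not need discounting. Rescaling the temporal difference gives an approximation factor of order $\sqrt H$, uniformly over chains and bases. This order is optimal for methods that see only the features and rewards of independent transitions. Without a discount, the original algorithm still converges, but its worst-case factor is of order $H$ even after truncation.

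Several questions remain. We have proved convergence of the centers, but not of the rescaled iterates or their averages. The lower bound does not cover multistep methods, and its constant does not match that of the upper bound. Finally, our bounds concern the $Q$-function, and the performance of the corresponding stopping rules at $\alpha=1$ requires a separate analysis.
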